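# Long-time Average Cost Control of Dissipative Saturating Systems: The Optimal Sum-of-squares Bound in the Nondegenerate Multi-input Case

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper has two main results: an exact formula for the best bound of long-time average cost that sum-of-squares (SOS) controller design can deliver, and a flexibility theorem for static feedback on which the formula rests. Both concern polynomial systems $\dot x=f(x)+Gu$ with a constant input matrix of rank at least two, an SOS energy inequality, and a saturation property. The flexibility theorem states that a vector field homotopic to a closed-loop field, relative to its finitely many equilibria and to infinity, can be approximated on a large ball by closed-loop fields, after changes of coordinates and time. Under a further, generic, nondegeneracy condition, the optimal bound over dissipative polynomial controllers and tunable functions of all degrees is determined by steady states alone. One takes the infimum of the cost on each branch of steady states of nonzero index, and then the largest of these values. A necessary and sufficient condition for global stabilization of a linearly stabilizable steady state by smooth dissipative static feedback also follows. The formula is shown to fail for a system with one input.

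**Keywords:** Sum of squares; Long-time average; Static feedback; Global stabilization; Non-convexity; h-principle

## 1. Introduction

When a nonlinear system is hard to stabilize globally, it is natural to try to lower the long-time average of a cost instead. For turbulent flows this average is itself hard to compute. It was therefore suggested in [1] to minimize an upper bound for it, certified by a tunable function $V$ and a sum-of-squares (SOS) decomposition. Huang and Chernyshenko [2] carried out this program, and it was applied to wake flows in [3,4].

For a fixed controller the method is well understood. On a compact absorbing set the best bound equals the largest average over all trajectories [5], and SOS relaxations converge to it [6]. The joint optimization over the controller and $V$ is non-convex. It has been treated by expansion in a small parameter [2,4] and by iteration [3], neither of which identifies the global optimum. Density functions make some synthesis problems convex [7], but their conclusions concern almost every initial state, whereas the bound concerns all of them. This leaves a basic question about the design problem of [2]: what is its optimal value, and what dynamics achieve it?

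We answer this question for dissipative, saturating, nondegenerate systems with at least two constant input directions. The precise assumptions are (A1)–(A3) below. The controlled steady states form finitely many connected branches $Z_j$. Each has an integer index $\iota_j$, the signed number of uncontrolled equilibria on it. With $\Phi_Z$ denoting the cost of a steady state, the optimal bound is

$$C^*=\max_{j:\ \iota_j\neq0}\ \inf_{Z_j}\Phi_Z. \tag{1}$$

The inequality $\geq$ is a simple degree argument. For the converse, all other recurrent motion must be removed by a smooth, static, time-invariant feedback. Topology is known to give necessary conditions for stabilization by such feedback [8–11], while general sufficiency theorems use time-varying or discontinuous laws [12,13]. We prove an h-principle (Theorem 1): in the present class, and up to approximation and changes of coordinates and time, homotopy is the only restriction on the closed loop away from its equilibria.

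The closest earlier result is the theorem of Agrachev and Caponigro [14] on generating diffeomorphisms by time-dependent feedback. Here position along a flow box replaces time. We also use the ideas of altering a flow inside a box [15], simplifying a nonsingular flow within its homotopy class [16], and saturating a family of vector fields [17,18].

Section 2 collects background and Section 3 states the problem. Section 4 proves the h-principle. Section 5 derives global stabilization and formula (1). Section 6 gives examples, and Section 7 concludes.

## 2. Background

### 2.1. SOS of polynomials and bounds of long-time averages

For a trajectory of $\dot x=Y(x)$, let

$$\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi\,dt.$$

If the trajectory is bounded and $Y\cdot\nabla V+\Phi\le C$, integration gives $\bar\Phi\le C$ [1].

Write $p\preceq q$ when $q-p$ is SOS. The polynomial $(1+|x|^2)^k$ is a positive combination of the squares of all monomials of degree at most $k$. Hence

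$$q^2\preceq K(1+|x|^2)^k\quad\text{for some }K,\text{ whenever }\deg q\le k. \tag{2}$$

A univariate polynomial that is non-negative on $[0,\infty)$ has the form $\sigma_0(s)+s\sigma_1(s)$ with $\sigma_0,\sigma_1$ SOS. It therefore becomes SOS on substituting $s=|x|^2$.

The following lemma is a radial variant of the perturbation results of [19].

**Lemma 1.** *If a polynomial $p$ is positive on the closed unit ball, then $p=\sigma+s(|x|^2)(1-|x|^2)$, where $\sigma$ is SOS and the polynomial $s$ has non-negative coefficients.*

*Proof.* Such polynomials form a convex cone $\mathcal K$ containing every $1-|x|^{2k}$. Since $2q\preceq1+q^2$, (2) shows that for every $q$ there is a constant $K$ with $K-q\in\mathcal K$. Thus $1$ is an algebraic interior point of $\mathcal K$.

If $p\notin\mathcal K$, separation gives a linear functional $L$, non-negative on $\mathcal K$, with $L(1)=1$ and $L(p)\le0$. Its moments satisfy
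$$L(x^\gamma)^2\le L(x^{2\gamma})\le L(|x|^{2|\gamma|})\le1.$$
A functional that is non-negative on squares and has bounded moments is integration against a positive measure on $[-1,1]^n$ [20]. Since $L(|x|^{2k})\le1$ for all $k$, this measure is supported in the unit ball. Then $L(p)>0$, a contradiction. ∎

### 2.2. Facts from topology

We use the Brouwer degree, the Morse lemma, the disc theorem and isotopy extension [21], together with two further facts.

**(T1)** Let $M$ be a compact connected oriented $m$-manifold, $m\ge2$. A map $\partial M\to\mathbb R^m\setminus0$ of total degree zero extends to a map $M\to\mathbb R^m\setminus0$ [21, Ch. 5].

**(T2)** Let $n\ge3$, let $\gamma:S^{n-1}\to\mathbb R^n\setminus0$ have degree $\pm1$, and let $R_\vartheta$ be rotation through $\vartheta$ in a fixed coordinate plane. The loop $R_\vartheta\gamma$, $0\le\vartheta\le2\pi$, generates the fundamental group at $\gamma$ of the space of maps $S^{n-1}\to\mathbb R^n\setminus0$.

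To see (T2), reduce to $\gamma=\mathrm{id}$, since $\gamma$ is a homotopy equivalence. By the evaluation fibration, the group is a quotient of $\pi_n(S^{n-1})$. The rotation loop gives the Hopf map or its suspension [22], which generates that group.

## 3. Problem Formulation

Consider $\dot x=f(x)+Gu$ on $\mathbb R^n$, with $f$ polynomial and $G$ a constant $n\times m$ matrix of rank $m<n$. After an orthogonal change of $x$ and a linear change of $u$, it reads

$$\dot y=F(y,w),\qquad \dot w=f_w(y,w)+u,\qquad x=(y,w)\in\mathbb R^d\times\mathbb R^m.$$

For a polynomial cost $\Phi(x,u)$, let $C^*$ be the infimum of $C$ over polynomials $u,V$ and constants $\alpha,\beta>0$ such that

$$C-\Phi(x,u)-(f+Gu)\cdot\nabla V\quad\text{is SOS}, \tag{3}$$

$$\beta-\alpha|x|^2-x\cdot(f+Gu)\quad\text{is SOS}. \tag{4}$$

This is the design problem of [2] with unrestricted degrees, and with (4) as the certificate of boundedness.

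Call a feedback *dissipative* if $x\cdot(f+Gu)<0$ for all large $|x|$. Let $J^*$ be the infimum, over smooth dissipative feedbacks, of the supremum of $\bar\Phi$ over initial states. Then $J^*\le C^*$.

The *saturate* $\mathcal S$ is the smallest set of smooth vector fields on $\mathbb R^d$ with the following properties:

- It contains $F(\cdot,w)$ for every $w$.
- It is closed under sums, multiplication by non-negative smooth functions, and $C^\infty$ convergence on compact sets.
- It is invariant under the flow of every complete field $X$ with $\pm X\in\mathcal S$.

The controlled steady states form the set $Z=F^{-1}(0)$. Our assumptions are these.

**(A1)** $\beta_0-\alpha_0|x|^2-x\cdot f$ is SOS for some $\alpha_0,\beta_0>0$.

**(A2)** $\mathcal S$ contains all constant vector fields.

**(A3)** Zero is a regular value of $F$, and the pair $(Df(x),G)$ is controllable on a dense subset of $Z$.

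**Remark 1.** Assumption (A3) holds for $f+Ax+c$ for almost every matrix $A$ and vector $c$. Indeed, for almost every $A$ the pair is controllable at $x=0$. The uncontrollable points then form a finite union of manifolds of dimension less than $n$. Apply Sard's theorem to the $y$-component of $f+Ax$ on $\mathbb R^n$ and on these manifolds. For almost every $c$, the set $Z$ is regular and meets them in dimension less than $m$.

The cost of holding $x\in Z$ is $\Phi_Z(x)=\Phi(x,-f_w(x))$. The algebraic set $Z$ has finitely many connected components $Z_j$, called *branches*. The *index* $\iota_j$ is the degree of $-f$ on a bounded neighbourhood of $f^{-1}(0)\cap Z_j$ whose closure contains no other zeros. If these zeros are nondegenerate, it is the sum of $\operatorname{sign}\det(-Df)$ over them. By (A1), $\sum_j\iota_j=1$. A branch is *essential* if $\iota_j\ne0$.

**Lemma 2.** *Under (A1), every smooth dissipative feedback has a closed-loop equilibrium on each essential branch.*

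*Proof.* Intersect a large ball with a neighbourhood of $Z_j$ whose closure misses the other branches. The fields $f+sGu$, $0\le s\le1$, vanish only on $Z$ and point inward on the large sphere. They therefore have no zero on the boundary of this region, and $-(f+Gu)$ has degree $\iota_j\ne0$ there. ∎

## 4. Closed-loop vector fields of saturating systems

Throughout this section $m\ge2$, and (A1) and (A2) hold. Fix a smooth compactly supported $u_0$ such that $Y_0=f+Gu_0$ has a finite zero set $E$, and put $N=\mathbb R^n\setminus E$. Fix a closed ball $B$ centred at the origin, outside whose interior $u_0=0$ and $x\cdot f<0$.

The idea is as follows. High gain makes the flow almost tangent to the $w$-directions. Where it is exactly tangent, a change of coordinates can carry small parts of a flow box to chosen values of $w$. In such a box, $w$ acts as a free time-dependent input for $\dot y=F(y,w)$.

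### 4.1. Basic formalism

The sets $\{y\}\times\mathbb R^m$ are *leaves*, and vectors tangent to them are *vertical*. A diffeomorphism is *fibred* if it maps every leaf to itself.

Choose a smooth compactly supported $\theta:\mathbb R^m\to[0,1]$ equal to $1$ on the $w$-projection of $B$, and set

$$Y_*=\theta(w)Y_0-(1-\theta(w))(0,w). \tag{5}$$

This field equals $Y_0$ on $B$, satisfies $x\cdot Y_*<0$ outside the interior of $B$, and is vertical for large $|w|$.

Let $\mathcal X$ be the set of smooth fields that do not vanish on $N$ and equal $Y_*$ outside some compact subset of $N$. Its basic open sets are $\{W':|W'-W|<\eta\text{ on }N\}$, with $\eta$ positive and continuous on $N$.

An *equivalence* is a map $W\mapsto a\,h_*W$, where $h$ is a diffeomorphism, $a>0$ is smooth, and $h=\mathrm{id}$, $a=1$ outside a compact subset of $N$. Equivalences are homeomorphisms of $\mathcal X$. Write $W_\nu\rightsquigarrow W$ if some fields equivalent to $W_\nu$ converge to $W$.

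A field $Y\in\mathcal X$ is *admissible* if its $y$-component is $bF$ for a smooth $b\ge0$. Define

$$\mathcal R=\text{the closure in }\mathcal X\text{ of the set of fields equivalent to admissible ones.}$$

This set is invariant under equivalences and closed under $\rightsquigarrow$.

Let $\Omega(Y)$ be the set of points near which $Y$ is vertical and nonzero. A fibred diffeomorphism with compact support in $\Omega(Y)$ does not change the $y$-component of $Y$. It therefore preserves admissibility.

A *flow box* for $Y\in\mathcal X$ is an open subset of $N$ with coordinates $(z,t)\in\Delta\times(-1,1)$, where $\Delta\subset\mathbb R^{n-1}$ is open, in which $Y$ is a positive multiple of $\partial_t$. A *modification* of $Y$ in the box is a smooth field $W$ that equals $Y$ outside a compact subset of the box and satisfies $dt(W)>0$. It is a positive multiple of $\partial_t+X_t$, where the *generator* $X_t$ is a compactly supported time-dependent field on $\Delta$. The flow of $X_t$ from $t=-1$ to $t=1$ is the *holonomy*.

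Convergence of holonomies will mean $C^1$ convergence with supports in a common compact set. We use the product formula: the holonomy of a sum of generators is a limit of holonomies in which the summands act one at a time. Fix a smooth compactly supported $\chi_0:\mathbb R\to[0,1]$ equal to $1$ near zero.

**Lemma 3.** *(a) If $W_\nu$ and $W$ are modifications of one field in one box, and their holonomies satisfy $\varphi_\nu\to\varphi$, then $W_\nu\rightsquigarrow W$ by equivalences supported in the box.*

*(b) Let $Y\in\mathcal X$, let $X$ be a smooth field with compact support in $N$, and let $\ell$ be an affine function with $d\ell(Y)>0$ and $d\ell(Y+X)>0$ on $\operatorname{supp}X$. Then $Y+\chi_0(\ell/\varepsilon)X\rightsquigarrow Y$ as $\varepsilon\to0$, by equivalences supported in any given neighbourhood of $\operatorname{supp}X$.*

*Proof.* (a) Suppose first that two modifications have the same holonomy, and let $\varphi_t,\varphi'_t$ be the flows of their generators. The map $(z,t)\mapsto(\varphi'_t\varphi_t^{-1}(z),t)$ is compactly supported and matches their oriented trajectories. They are therefore equivalent.

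In general, put $\psi=\varphi_\nu\varphi^{-1}$. For large $\nu$, the maps $\mathrm{id}+s(\psi-\mathrm{id})$, $0\le s\le1$, are diffeomorphisms. Run this isotopy in a fixed $t$-interval after the support of the modification $W$. The result has holonomy $\varphi_\nu$, and it differs from $W$ by $O(\|\psi-\mathrm{id}\|_{C^0})$ on a fixed compact set.

(b) Take a thin flow box around $\operatorname{supp}X\cap\{\ell=0\}$, with $t$ proportional to $\ell$. For small $\varepsilon$ the perturbed field is a modification in it. Its generator has uniformly bounded $z$-derivatives and acts for a time $O(\varepsilon)$. The holonomy tends to the identity, and (a) applies. ∎

### 4.2. Reduction to cells

Let $Q=[-1,1]^m$, with coordinates $\omega=(\omega',t)$. A *cell* for an admissible $Y$ is a set
$$D=\Psi(\bar U\times Q)\subset\Omega(Y),$$
where $U\subset\mathbb R^d$ is bounded, open and convex, $\Psi$ is a fibred diffeomorphism of $\mathbb R^n$, and $Y$ is a positive multiple of $\Psi_*\partial_t$ on $D$. Its interior is a flow box with $z=(y,\omega')$.

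A field is *cellular* if it is obtained from an admissible field by modifications in finitely many disjoint cells.

**Lemma 4.** *Every modification $W$ of an admissible field $Y$ in a flow box is a $\rightsquigarrow$-limit of cellular fields.*

*Proof.* **(s1) Fragmenting the holonomy.** Let $\varphi$ be the holonomy and let $r>0$ be small. Subdividing $t$, write $\varphi$ as a product of $O(r^{-3/2})$ maps $\psi$ with $\|\psi-\mathrm{id}\|_{C^1}=O(r^{3/2})$.

Take a partition of unity $\chi(z/r-k)$, $k\in\mathbb Z^{n-1}$, subordinate to cubes of side $2r$. Colour $k$ by its residue modulo an integer $L\ge3$, to be fixed independently of $r$. Let $s_i$ be the sum of the functions with the first $i$ colours.

The maps $\psi_i=\mathrm{id}+s_i(\psi-\mathrm{id})$ are $O(r^{1/2})$-close to the identity in $C^1$. The map $\psi$ is the product of the factors $\psi_{i-1}^{-1}\psi_i$, and each factor is supported in the disjoint cubes of one colour.

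Thus $\varphi$ is a product of $O(r^{-3/2})$ layers. Each layer consists of maps $\varphi_j$ supported in separate cubes, and each $\varphi_j$ is linearly isotopic to the identity in its cube. Assign equally spaced levels in $[-1/2,1/2]$ to the layers, in the order in which they act. Let $z_j$ and $t_j$ be the cube centre and the level of $\varphi_j$.

**(s2) Flat cross-sections.** Choose a function $\ell_j$, affine in $x$ and zero at the point $(z_j,t_j)$, whose differential is within $r$ of $dt$ at that point and is nonzero on some vertical vector. Let $v_j$ be a constant vertical vector with $d\ell_j(v_j)=1$.

In the hyperplane $\ell_j=0$, take a closed Euclidean cube $\Sigma_j$ of side $cr$, centred at that point, with $m-1$ vertical edge directions. For small $r$, it is transverse to $Y$, its projection to $\Delta$ is bi-Lipschitz with constants depending only on the box and the support of the modification, and
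$$|t-t_j|=O(r^2)\quad\text{on }\Sigma_j.$$

Choose $c$ so that the interior of this projection contains the cube supporting $\varphi_j$. Next choose $L$ so that sections on the same level have disjoint projections. Finally fix $r$ small. The levels are spaced by at least a constant times $r^{3/2}$, which dominates $r^2$. Hence the $\Sigma_j$ are disjoint, and each flow line meets them in the order of their levels.

There is now a smooth function $\tau(z,t)$ with $\partial_t\tau>0$, equal to $t$ outside a compact set and to $t_j+\ell_j$ near $\Sigma_j$. Locally in $z$ this is monotone interpolation. A partition of unity in $z$ preserves all the conditions.

**(s3) Making the field vertical.** Take cutoffs $\kappa_j$ with disjoint supports, equal to $1$ near $\Sigma_j$ and supported where $\tau=t_j+\ell_j$. The field

$$Y_\varepsilon=Y+\sum_j\kappa_j\chi_0(\ell_j/\varepsilon)(v_j-Y)$$

is admissible and satisfies $d\tau(Y_\varepsilon)>0$. For small $\varepsilon'$ it equals $v_j$ near $\Sigma_j+[-\varepsilon',\varepsilon']v_j$. This set is a cell with an affine chart, because the $d$ non-vertical edge directions of $\Sigma_j$ project to a basis of $\mathbb R^d$.

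Modify $Y_\varepsilon$ in each of these cells with holonomy $\varphi_j$, transferred to $\Sigma_j$. The result $W_\varepsilon$ is cellular. In the coordinates $(z,\tau)$ it is a modification of $Y$. The slabs contribute holonomies tending to the identity, as in Lemma 3(b), so the total holonomy tends to $\varphi$.

The map $(z,t)\mapsto(z,\tau)$ is compactly supported and preserves the direction of $Y$. Lemma 3(a) therefore gives $W_\varepsilon\rightsquigarrow W$. ∎

### 4.3. Removal of the cells

A generator in the variables $z=(y,\omega')$ is *reduced* if its $y$-component is a finite sum

$$\sum_{i=1}^p b_i(z,t)F(y,s_i), \tag{6}$$

with $s_i\in\mathbb R^m$ and $b_i\ge0$ smooth and compactly supported. The next lemma is where saturation enters.

**Lemma 5.** *Let $\Delta=\mathbb R^d\times(-1,1)^{m-1}$. Let $\mathcal H$ be the smallest set of holonomies on $\Delta$ that contains those of reduced generators and is closed under limits of sequences. Then $\mathcal H$ contains every holonomy.*

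*Proof.* The reduced holonomies form a semigroup. Composition with a fixed diffeomorphism preserves convergence, so $\mathcal H$ is also a semigroup.

Let $\mathcal L$ consist of the compactly supported fields $X$ on $\Delta$ with $e^{sX}\in\mathcal H$ for all $s\ge0$. It is closed under sums, by the product formula, and under smooth limits with a common compact support. It is invariant under the flow of $X$ whenever $\pm X\in\mathcal L$. It contains all compactly supported fields with zero $y$-component.

Let $\mathcal L'$ consist of the fields $X$ on $\mathbb R^d$ such that $bX\in\mathcal L$ for every non-negative $b\in C_c^\infty(\Delta)$. It has the first two properties defining $\mathcal S$. It also has the third: on a compact set and for a bounded time, the flow of a complete $X$ agrees with that of $\kappa X$ for a suitable cutoff $\kappa$. Hence $\mathcal L'\supset\mathcal S$.

By (A2), $\pm b\,\partial_{y_i}\in\mathcal L$ for all such $b$. Every function in $C_c^\infty(\Delta)$ is a difference of two non-negative ones, so $\mathcal L$ contains all compactly supported fields. Every holonomy is a limit of products of their flows. ∎

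To move parts of a cell, we need paths along which the field is vertical.

**Lemma 6.** *Let $D_1,\dots,D_k$ be disjoint cells for an admissible $Y$, with $D_1=\Psi(\bar U\times Q)$. Let $O_1,\dots,O_p\subset\mathbb R^n$ be open sets, each meeting every leaf over $\bar U$. Given a neighbourhood of $Y$, there is an admissible $Y'$, equal to $Y$ near the cells and vertical wherever $Y$ is, such that:*

*(i) an equivalence supported away from the cells takes $Y'$ into that neighbourhood;*

*(ii) in every leaf over $\bar U$, the cell $D_1$ is joined to each $O_i$ by a path in*
$$\Omega'=\Omega(Y')\setminus(D_2\cup\dots\cup D_k).$$

*Proof.* Let $\Gamma$ be $\bar U$ times a large open $w$-ball, with small disjoint closed balls about the points of $E$ deleted. Take the deleted balls disjoint from the cells, and let the $w$-ball contain the projections of all these sets. By compactness we can arrange that $\Gamma$ meets each $O_i$ in every leaf over $\bar U$.

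We first arrange that the $w$-component $Y_w$ has finitely many zeros in each leaf of $\Gamma$. Approximate it uniformly near $\bar\Gamma$ by a polynomial map with components $p_i(y,w)+\delta w_i^M$, where $M>\max_i\deg p_i$ and $\delta>0$ is small. For fixed $y$, the quotient of $\mathbb R[w]$ by these polynomials is spanned by monomials with all exponents below $M$. They therefore have finitely many common zeros.

Patch this approximation to $Y_w$ by a cutoff compactly supported in $N$. Take the cutoff zero near the cells, and equal to $1$ on $\Gamma$ outside a neighbourhood of the cells on which $|Y_w|$ is bounded below. This is an arbitrarily small admissible perturbation. We again call it $Y$.

Fix $y_0\in\bar U$. From the leaf of $\Gamma$ over $y_0$, remove $D_2,\dots,D_k$ and the zeros of $Y_w$. What remains is connected. Indeed, $m\ge2$, and we have removed from an open ball finitely many disjoint sets, each a point, a ball, or the image of a cube under a diffeomorphism of $\mathbb R^m$.

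Near any remaining point, use a basis of $\mathbb R^m$ none of whose vectors is parallel to $Y_w$. Short segments in these directions join all nearby points. We can thus join the interior of the slice of $D_1$ to each $O_i$ by a polygonal path with the following property: each segment lies in a hyperplane $\ell(w)=0$, and $d\ell(Y)>0$ along it.

For such a segment, choose a cutoff $\kappa$ equal to $1$ near it in $\mathbb R^n$ and supported where $d\ell(Y)>0$. Apply Lemma 3(b) with $X=-\kappa\,(Y_y,0)$, where $Y_y$ is the $y$-component. The support of $X$ misses the cells. The new field is admissible and has the same $w$-component. It is vertical near the segment for all $y$ in a neighbourhood of $y_0$ that does not depend on $\varepsilon$.

Finitely many choices of $y_0$ suffice for $\bar U$. Treat all their segments in succession. This is possible because the conditions $d\ell(Y)>0$ involve only the unchanged $w$-component. ∎

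Suppose (ii) holds, and use the coordinates $(y,\omega)$ given by $\Psi$. By compactness of $\bar U$, there are finitely many convex open sets $U_\mu$ with union $U$, connected open sets $P_\mu\supset Q$, and balls $T_{\mu i}\subset P_\mu$, such that

$$U_\mu\times P_\mu\subset\Omega',\qquad U_\mu\times T_{\mu i}\subset O_i.$$

Given a modification in $D_1$, choose smooth functions $\chi_\mu(y)\ge0$ that sum to $1$ over its support. Let them be compactly supported in convex open sets $U'_\mu\Subset U_\mu$. Consider any generator of the form

$$\sum_{\mu,i}\chi_\mu X_t^{\mu i}. \tag{7}$$

By the product formula and Lemma 3(a), the corresponding modification is a $\rightsquigarrow$-limit of modifications made of finitely many *pieces*. The $j$th piece has generator $c_j(t)\chi_\mu X_{t_j}^{\mu i}$, where $c_j\ge0$ and $(\mu,i)$ depends on $j$. It is supported inside the smaller cell $\bar U'_\mu\times Q_j$. Here $Q_j=[-1,1]^{m-1}\times I_j$, and the closed intervals $I_j$ are disjoint.

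**Lemma 7.** *Given nonempty open sets $T_j\subset P_{\mu(j)}$, there is a fibred diffeomorphism $h$, compactly supported in $\Omega'$, such that $h(y,\omega)=(y,h_j(\omega))$ on the $j$th smaller cell. Here $h_j$ is a diffeomorphism of $\mathbb R^m$ with $h_j(Q_j)\subset T_j$.*

*Proof.* Let $q_j$ be the centre of $Q_j$, and choose $q'_j\in T_j$ so that all these points are distinct. Since $m\ge2$, removing the points with other subscripts does not disconnect $P_{\mu(j)}$. Hence some compactly supported field in the remaining set has a time-one map taking $q_j$ to $q'_j$.

Multiply this field by a cutoff in $y$ that equals $1$ on $\bar U'_{\mu(j)}$ and is supported in $U_{\mu(j)}$. Let $g_j$ be the time-one map of the product. For every $y$, it is the identity near the other marked points.

In the same way, contract each $Q_j$ into a small neighbourhood of $q_j$, using maps supported in disjoint neighbourhoods of the $Q_j$. If these contractions are strong enough, following them by all the $g_j$ gives $h$. ∎

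**Lemma 8.** *Every modification of an admissible field in a flow box belongs to $\mathcal R$.*

*Proof.* By Lemma 4 it suffices to treat a cellular field $W$, obtained from $Y$ by modifications in $D_1,\dots,D_k$. We use lexicographic induction, first on the number of cells whose generator is not reduced, and then on $k$. For $k=0$ the field is admissible.

**Case 1: the generator in $D_1$ is reduced.** Write its $y$-component as in (6), and fix a tolerance $\eta$. Apply Lemma 6 with $O_i$ equal to $\mathbb R^d$ times a small ball about $s_i$, in the original coordinates. Choose the $\chi_\mu$ to sum to $1$ also over the supports of the $b_i$.

Let $\omega_{\mu i}$ be the centre of $T_{\mu i}$. Define $X^{\mu i}$ to have $y$-component
$$b_iF(\Psi(y,\omega_{\mu i})),$$
and $\omega'$-component equal to $1/p$ times that of the given generator.

Replace the generator by (7) and the background $Y$ by $Y'$. If the balls about the $s_i$ are small, the change in $D_1$ is less than $\eta$. The required smallness depends only on $W$, $\Psi$, the $b_i$ and $\eta$. By (i), the new field can be taken equivalent to a field within $\eta$ of $W$. It therefore suffices to prove that it belongs to $\mathcal R$, and for this we may replace (7) by finitely many pieces.

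Apply Lemma 7 with $T_j$ a small ball about the corresponding $\omega_{\mu i}$. In each piece, replace the factor $F(\Psi(y,\omega_{\mu i}))$ by $F(\Psi(y,h_j(\omega)))$. This change tends to zero as the $T_j$ shrink.

At a point $x$ of a piece, the $y$-component is now a non-negative multiple of $F(h(x))$. After pushing forward by $h$, it is a non-negative multiple of $F$ itself. The resulting field is cellular with only the cells $D_2,\dots,D_k$, whose modifications are unchanged. It belongs to $\mathcal R$ by induction.

**Case 2: the generator in $D_1$ is not reduced.** Write $\Psi(y,\omega)=(y,\psi_y(\omega))$. Replace $\psi_y$ by $\psi_{\rho(y)}$, where $\rho$ is smooth, bounded, and the identity near $\bar U$. This does not change the cell.

The field $Y$ is vertical for large $|w|$. Hence, for a distant ball $T$, the tube $O=\Psi(\mathbb R^d\times T)$ lies in $\Omega(Y)$ and misses all the cells. Apply Lemma 6 with this single target. Split the generator as $\sum_\mu\chi_\mu X_t$, pass to pieces, and apply Lemma 7 with disjoint balls $T_j\subset T$.

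We may thus assume that $D_1$ has been replaced by finitely many cells, each in its own tube. In the coordinates $\Psi$, such a cell is $\bar U'\times\gamma(Q)\subset\mathbb R^d\times T_j$, where $\gamma$ is a diffeomorphism of $\mathbb R^m$. The admissible background is vertical and nonzero throughout the tube.

We extend its flow box to all $y\in\mathbb R^d$. Let $\hat Y$ be a positive multiple of the background that equals $\gamma_*\partial_t$ on the cell. Put $q=\gamma(0)$ and $v(y)=\hat Y(y,q)$, and fix $y_0\in U'$.

Along rays from $y_0$, solve $\dot A=\dot v\,v^{T}A/|v|^2$ with $A(y_0)=I$. This gives smooth invertible matrices with $A(y)v(y_0)=v(y)$, and $A=I$ on $U'$. Define

$$\gamma_y(\omega',t)=e^{\delta t\hat Y(y,\cdot)}\Big(q+A(y)\big(\gamma(\delta\omega',0)-q\big)\Big).$$

Here $\delta=\delta(y)\in(0,1]$ is smooth, equals $1$ at $y_0$ and over the support of the modification, and is sufficiently small outside $U'$.

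For $y\in U'$ we have $\gamma_y(\omega)=\gamma(\delta\omega)$. Elsewhere, $D\gamma_y(0)=\delta A(y)D\gamma(0)$, so the inverse function theorem makes $\gamma_y$ an embedding of $Q$ into $T_j$. We obtain a flow box with base $\mathbb R^d\times(-1,1)^{m-1}$ that contains the modification.

Over any closed $y$-ball, this family defines a cell. Indeed, $\gamma_{y_0}=\gamma$, and isotopy extension along rays from $y_0$ gives a fibred chart.

If the generators in all these extended boxes are replaced by reduced ones, the field is cellular with fewer non-reduced cells. It belongs to $\mathcal R$ by induction. By Lemma 3(a), membership in $\mathcal R$ depends only on the holonomies and is preserved under limits in each of them. Applying Lemma 5 to one box at a time gives membership for arbitrary holonomies. ∎

### 4.4. The flexibility theorem

**Theorem 1.** *Let $m\ge2$, assume (A1) and (A2), and let $Y_0$, $N$, $B$ be as above. Suppose a smooth field $W$ is homotopic to $Y_0$ through fields that do not vanish on $N$ and equal $Y_0$ outside a fixed compact subset of $N\cap\operatorname{int}B$.*

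*Then, for every positive continuous $\eta$ on $N$, there are a smooth feedback $u$, a diffeomorphism $h$ and a smooth function $a>0$ such that $W'=a\,h_*(f+Gu)$ satisfies*

$$|W'-W|<\eta\ \text{ on }B\cap N,\qquad x\cdot W'<0\ \text{ outside }B.$$

*Outside a compact subset of $N$ one has $u=u_0$, $h=\mathrm{id}$ and $a=1$.*

*Proof.* Define $W_*$ by (5) with $W$ in place of $Y_0$. We first show that $W_*\in\mathcal R$.

Smooth the homotopy and subdivide it finely. Then split each increment with a fine partition of unity. By uniform continuity, we can pass from $Y_*\in\mathcal R$ to $W_*$ in finitely many steps $W_1\mapsto W_1+X$ of the following kind. The field $X$ is supported in a ball of radius $r$. The concentric closed ball of radius $5r$ lies in $N$, and on it both $W_1$ and $W_1+X$ make an angle less than $1/10$ with one unit vector $e$.

Suppose $W_1\in\mathcal R$. Take a nearby field $\tilde W$ equivalent to an admissible one. Both $\tilde W$ and $\tilde W+X$ make an angle less than $1/5$ with $e$ on the larger ball.

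Flow the central disc of radius $2r$ orthogonal to $e$ along $\tilde W$, until $e\cdot x$ has changed by $\pm2r$. This is a flow box containing $\operatorname{supp}X$, and $\tilde W+X$ is a modification in it. Undoing the equivalence turns it into a modification of an admissible field. Lemma 8 gives $\tilde W+X\in\mathcal R$. Since $\tilde W$ is arbitrarily close to $W_1$, we get $W_1+X\in\mathcal R$. Hence $W_*\in\mathcal R$.

Shrink $\eta$ so that every field within $\eta$ of $W_*$ points inward outside $B$. There is an admissible $Y=(bF,v)$ with $a\,h_*Y$ within $\eta$ of $W_*$. Near $E$ we have $b=1$, because $F$ is a nonzero polynomial map.

Let $B'$ be a closed ball whose interior contains $B$ and the support of the equivalence. Adding to $b$ a small non-negative function with compact support in $N$, we may assume $b>0$ on $B'$. Take a cutoff $\kappa$ supported in $B'$ and equal to $1$ on $B$ and on the support of the equivalence.

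The field $\kappa Y+(1-\kappa)f$ has $y$-component $b'F$, where $b'=\kappa b+1-\kappa>0$. It therefore equals $b'(f+Gu)$ for a smooth $u$. Where $\kappa<1$, it is a convex combination of inward-pointing fields. Absorbing $b'\circ h^{-1}$ into $a$ completes the proof. ∎

## 5. The optimal bound of long-time average cost

### 5.1. Design of a feedback with a global Lyapunov function

Call a matrix a *sink* if it is Hurwitz. Call it a *saddle* if it has one simple positive eigenvalue and all other eigenvalues have negative real part.

**Theorem 2.** *Let $m\ge2$, assume (A1) and (A2), and let zero be a regular value of $F$. Let $E\subset Z$ be finite. For each $p\in E$, let $A_p=Df(p)+GK_p$ be a sink or a saddle. Suppose that on every branch $Z_j$ the number of sinks minus the number of saddles is $\iota_j$.*

*Then there are a smooth compactly supported feedback $u$ and a smooth function $\Lambda$, equal to $|x|^2$ outside a compact set, such that $f+Gu$ vanishes at each $p\in E$ with Jacobian $A_p$, and*

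$$(f+Gu)\cdot\nabla\Lambda<0\quad\text{on }\mathbb R^n\setminus E.$$

*In particular, every closed-loop trajectory converges to a point of $E$.*

*Proof.* **(s1) Placing the equilibria.** Orient the regular level set $Z$ so that the index of a zero of $-(F,v)$ equals its index as a zero of $-v|_Z$. For nondegenerate zeros this is the block-determinant formula. The corresponding identity for degrees follows by perturbation.

In each $Z_j$, choose a compact connected $m$-dimensional submanifold whose interior contains $E\cap Z_j$ and the zeros of $f$ on $Z_j$. Prescribe $v=f_w$ outside its interior. On a small disc about $p\in E$, prescribe

$$v(x)=f_w(x)-f_w(p)+K_p(x-p).$$

By the hypothesis on indices, $v$ has total degree zero on the boundary of the remaining region. By (T1) it extends over that region without zeros.

Smooth it and extend it to $\mathbb R^n$, retaining the displayed formula near $E$ and $v=f_w$ outside a compact set. Then $Y_0=(F,v)=f+Gu_0$ has zero set $E$ and the required Jacobians, and $u_0$ has compact support.

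**(s2) A model field.** Since $\sum\iota_j=1$, there are $k+1$ sinks and $k$ saddles for some $k$. Starting from $|x|^2$, create $k$ pairs of critical points of Morse indices $0$ and $1$.

Each $A_p$ has a nondegenerate quadratic form $q_p$ whose derivative along $A_px$ is negative definite. Its Morse index is the number of unstable eigenvalues. By the Morse lemma and the disc theorem, a compactly supported change of variables turns our function into a function $\Lambda_0$ with critical set $E$, equal to a constant plus $q_p(x-p)$ near $p$.

Patch $Y_0$, used near $E$ and outside a large ball, with $-\nabla\Lambda_0$, used elsewhere. This gives a field $W$ with $W\cdot\nabla\Lambda_0<0$ off $E$.

**(s3) Matching the homotopy classes.** Let $M$ be a large closed ball with small open balls about $E$ removed, so that $W=Y_0$ near $\partial M$ and outside $M$. Let $A\subset M$ be a small spherical shell about one point of $E$. Obtain $M'$ from $M$ by removing a small open ball inside $A$, with boundary $S$.

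The obstructions to a nonvanishing homotopy from $Y_0$ to $W$ on $M'$, relative to $\partial M$, lie in

$$H^i\big(M',\partial M;\pi_i(S^{n-1})\big)\cong H_{n-i}\big(M',S;\pi_i(S^{n-1})\big),\qquad i=n-1,\,n.$$

These groups vanish, because $n\ge3$, $M'$ is simply connected and $S$ is connected. Thus $Y_0$ is homotopic on $M$, relative to $\partial M$, to a nonvanishing field $Y_0'$ equal to $W$ outside $A$.

On $A$, the fields $Y_0'$ and $W$ are two paths of maps $S^{n-1}\to\mathbb R^n\setminus0$ of degree $\pm1$, with the same endpoints. Let $R_\vartheta$ rotate the $(w_1,w_2)$-plane. By (T2), there is a smooth radial function $\vartheta$, changing across $A$ from $0$ to a multiple of $2\pi$, such that $R_\vartheta Y_0'$ is homotopic to $W$ on $A$ relative to $\partial A$.

Hence $R_\vartheta Y_0$ is homotopic to $W$ on $M$ relative to $\partial M$. Its $y$-component is still $F$, so it is a closed-loop field.

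**(s4) Realization.** Apply Theorem 1 to $R_\vartheta Y_0$ and $W$. Take $B$ so large that $\Lambda_0=|x|^2$ outside it, and $\eta$ so small that $W'\cdot\nabla\Lambda_0<0$ on $B\setminus E$. Then $\Lambda=\Lambda_0\circ h$ has the required properties. Convergence follows from LaSalle's principle. ∎

**Corollary 1.** *Let $m\ge2$, assume (A1) and (A2), and let zero be a regular value of $F$. Let $p\in Z$ have a stabilizable linearization. Then $p$ can be made globally asymptotically stable by a smooth dissipative static feedback if and only if its branch is the only essential branch.*

*Proof.* Necessity follows from Lemma 2 and $\sum\iota_j=1$. Conversely, the only essential branch has index $1$, so Theorem 2 applies with a single sink at $p$. ∎

### 5.2. The value of the design problem

**Theorem 3.** *Let $m\ge2$ and assume (A1)–(A3). For every polynomial cost $\Phi$,*

$$C^*=J^*=\max_{j:\ \iota_j\ne0}\ \inf_{x\in Z_j}\Phi_Z(x).$$

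*Proof.* Denote the last expression by $C_Z$. Lemma 2 gives $C_Z\le J^*\le C^*$. It remains to show that every $C>C_Z$ is feasible in (3)–(4).

**(s1) A smooth controller.** By (A3), each essential branch contains $|\iota_j|$ distinct points with controllable linearization and $\Phi_Z<C$. By pole placement, make them sinks if $\iota_j>0$ and saddles if $\iota_j<0$. Theorem 2 gives a feedback $u_s$ and a function $\Lambda$.

Choose $R$ with $\alpha_0R^2>\beta_0$, such that $u_s=0$ for $|x|\ge R$. Near the equilibria $\Phi(x,u_s)<C$, and away from them $\Lambda$ strictly decreases. So, for large $\lambda$,

$$\Phi(x,u_s)+\lambda(f+Gu_s)\cdot\nabla\Lambda<C\quad\text{for }|x|\le R. \tag{8}$$

**(s2) A polynomial controller.** Let $u_1$ be a polynomial uniformly close to $u_s$ on $|x|\le3R$. Put

$$u=u_1-\rho^kw,\qquad \rho=\frac{|x|^2}{4R^2},\qquad Y=f+Gu.$$

For a close approximation and large $k$, (8) holds with $u$ in place of $u_s$.

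Moreover, $x\cdot Y<0$ for $|x|\ge R$. For $R\le|x|\le3R$ this follows from the smallness of $u_1$. For $|x|\ge3R$ it follows from

$$x\cdot Y\le\beta_0-\alpha_0|x|^2+\frac{|u_1|^2}{4\rho^k},$$

since the last term tends to zero uniformly there as $k\to\infty$.

Take also $k\ge\deg u_1$, and set $\alpha=\alpha_0/2$. By Section 2.1, there are $\delta_1,\delta>0$ with
$$\alpha+\rho^k\succeq\delta_1(1+|x|^2)^k\succeq\delta|u_1|^2.$$
Lagrange's identity then gives

$$(\alpha+\rho^k)|w|^2-w\cdot u_1+\frac1{4\delta}\ \succeq\ \delta\Big(w\cdot u_1-\frac1{2\delta}\Big)^2.$$

Adding $\alpha|y|^2$ and the polynomial in (A1) proves (4) with $\beta=\beta_0+1/(4\delta)$.

**(s3) A global SOS certificate.** Since $x\cdot Y<0$ for $|x|\ge R$, the function
$$V_1=\lambda\Lambda+\lambda'\max(|x|^2-R^2,0)^2$$
satisfies $\Phi(x,u)+Y\cdot\nabla V_1<C$ on the ball $\alpha|x|^2\le\beta$, once $\lambda'$ is large. So does a polynomial $V_2$ close to $V_1$ in $C^1$ on that ball. Lemma 1, after scaling, gives

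$$C-\Phi(x,u)-Y\cdot\nabla V_2=\sigma+s(|x|^2)(\beta-\alpha|x|^2).$$

Let $S'=s$ and $V=V_2+\frac12S(|x|^2)$. Then

$$C-\Phi(x,u)-Y\cdot\nabla V=\sigma+s(|x|^2)\big(\beta-\alpha|x|^2-x\cdot Y\big).$$

This is SOS by (4), so (3) holds. ∎

**Remark 2.** Suppose there is only one essential branch, as happens when the uncontrolled system has a unique equilibrium. The smooth controllers in (s1) then globally stabilize a steady state. Under the assumptions of Theorem 3, no polynomial penalty on the control makes unsteady operation preferable to full stabilization, as judged by the optimal bound.

## 6. Illustrative examples

### 6.1. Quadratic fluid models

Let $f(x)=c+Lx+\mathcal B(x,x)$, with $\mathcal B$ symmetric bilinear, $x\cdot\mathcal B(x,x)=0$, and $L+L^T$ negative definite. Then (A1) holds. Following the saturation method of [17,18], define

$$H_0=\operatorname{Im}G,\qquad H_{k+1}=H_k+\operatorname{span}\{\mathcal B(\xi,\xi'):\ \xi,\xi'\in H_k,\ \mathcal B(\xi,\xi)=0\}.$$

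If some $H_k$ equals $\mathbb R^n$, then (A2) holds. To check this, let $\pi$ be the projection onto $y$, and suppose the constant fields $\pi H_k$ lie in $\mathcal S$. Then so do the fields $y\mapsto\pi f(y+\xi)$ for $\xi\in H_k$. If $\mathcal B(\xi,\xi)=0$, then as $\lambda\to\infty$,

$$\lambda^{-1}\pi f(y+\xi'\pm\lambda\xi)\to\pm\pi\big(L\xi+2\mathcal B(\xi,y+\xi')\big).$$

Adding the limit of opposite sign with $\xi'=0$ gives $\pm\pi\mathcal B(\xi,\xi')\in\mathcal S$.

For the Lorenz-96 model $\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+c_i$ with $n\ge4$, one has $\mathcal B(e_i,e_i)=0$ and $2\mathcal B(e_i,e_{i+1})=-e_{i+2}$. Two adjacent inputs therefore give (A2) in every such dimension.

Next take the Navier–Stokes vorticity equation on the square two-torus, truncated to wave vectors $0<|k|_\infty\le K$, with $K\ge2$. Force the sine and cosine modes of $(1,0)$ and $(1,1)$. A single mode has no self-interaction, and non-parallel wave vectors of different lengths generate their sum and difference [23].

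This gives $(0,1)$ and $(1,2)$. Adding $\pm(1,0)$ fills the row $k_2=2$. Adding $\pm(0,1)$ then fills the columns $k_1\ne0$ for $k_2\ge0$. Subtracting $(1,0)$ gives the remaining column. Hence four inputs give (A2), for every such truncation and every positive viscosity.

Theorem 1 applies to both models as they stand. By Remark 1, Theorem 3 applies after almost every small perturbation of their constant and linear terms.

### 6.2. The bound and the cost of typical trajectories

For $y,w,u\in\mathbb C$, consider

$$\dot y=-y+w^2,\qquad \dot w=-w-y\bar w+u,\qquad \Phi=|y|^2+(|w|^2-1)^2.$$

Here $x\cdot f=-|x|^2$, and $\lambda^{-2}F(y,\lambda w)\to w^2$ gives (A2). The only branch is $y=w^2$, and the linearization is controllable for $w\ne0$. Theorem 3 gives

$$C^*=\min_{s\ge0}\big(s^2+(s-1)^2\big)=\tfrac12.$$

The dissipative feedback $u=y\bar w+(2+i\kappa-|w|^2)w$ gives $\dot w=(1+i\kappa-|w|^2)w$. Every trajectory with $w(0)\ne0$ has $\bar\Phi=1/(1+4\kappa^2)$, which can be arbitrarily small. Yet its bound is at least $\Phi(0)=1$. Minimizing the bound thus rejects a controller that is far better than $C^*$ for almost every initial state. The possibility of such a mismatch was noted in [3].

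### 6.3. Failure with one input

Put $\zeta=y+iw$ with $y,w,u$ real, and consider

$$\dot\zeta=\zeta\,p(|\zeta|^2)+iu,\qquad p(s)=(i-1)(1+is)^{16},\qquad \Phi=|\zeta|^2.$$

The leading coefficient of $\operatorname{Re}p$ is negative, so (A1) holds. Also $|w|^{-33}F\to\mp1$ as $w\to\pm\infty$, which gives (A2). The set $Z$ is a connected regular analytic curve, made of two spiral arms joined at the origin. Since $\partial_wF(0)\ne0$, (A3) holds. The right side of (1) is zero.

Nevertheless, $C^*\ge J^*\ge1$. Suppose a smooth dissipative closed loop $Y$ had all averages below $1$. It would have no equilibrium in $|\zeta|\ge1$.

In that region, $Y/f$ can be real and negative only on $Z$, because $Y-f$ is imaginary. On each arm the ratio is real and nonzero. It is positive far out, where both fields point inward, and hence on the whole arm. Thus $Y/f$ avoids $(-\infty,0]$, and $\Theta=\arg(Y/\zeta)$ has a continuous branch with

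$$\Big|\Theta-\frac{3\pi}4-16\arctan|\zeta|^2\Big|<\pi.$$

Choose $r$ with $16(\arctan r^2-\pi/4)>3\pi$. A trajectory crossing the annulus $1\le|\zeta|\le r$ would give an embedded arc crossing a strip in the coordinate $\log\zeta$. Its tangent angle is $\Theta$, which would change by more than $\pi$.

This contradicts Hopf's secant argument. The path of tangent directions is homotopic, with fixed endpoints, to the secants from the initial point followed by the secants to the final point. All these secants lie in one closed half-plane, so the change is at most $\pi$.

Trajectories starting outside radius $r$ therefore never reach the unit circle. They have $\bar\Phi\ge1$, a contradiction.

## 7. Conclusion

For dissipative, saturating, nondegenerate systems with at least two constant input directions, the value of the non-convex SOS design problem is determined by the branches of steady states and their indices. The reason is that smooth static feedback can remove all recurrent motion except the equilibria forced by degree. The same argument decides which linearly stabilizable steady states can be stabilized globally by smooth dissipative static feedback.

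The construction uses high gain and gives no estimate of the polynomial degrees. It does not cover bounded controls or single-input systems, including the wake model of [2]. Section 6.3 shows that further obstructions occur with one input.

## References

1. S. Chernyshenko, P. Goulart, D. Huang, A. Papachristodoulou, Polynomial sum of squares in fluid dynamics: a review with a look ahead, Phil. Trans. R. Soc. A 372 (2014) 20130350.
2. D. Huang, S. Chernyshenko, Long-time average cost control of polynomial systems: a sum-of-squares-based small-feedback approach, arXiv:1504.00307.
3. D. Lasagna, D. Huang, O. Tutty, S. Chernyshenko, Sum-of-squares approach to feedback control of laminar wake flows, arXiv:1604.08068.
4. D. Huang, B. Jin, D. Lasagna, S. Chernyshenko, O. Tutty, Expensive control of long-time averages using sum of squares and its application to a laminar wake flow, arXiv:1602.05913.
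5. I. Tobasco, D. Goluskin, C. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, Phys. Lett. A 382 (2018) 382–386.
6. M. Lakshmi, G. Fantuzzi, J. Fernández-Caballero, Y. Hwang, S. Chernyshenko, Finding extremal periodic orbits with polynomial optimization, with application to a nine-mode model of shear flow, SIAM J. Appl. Dyn. Syst. 19 (2020) 763–787.
7. S. Prajna, P. Parrilo, A. Rantzer, Nonlinear control synthesis by convex optimization, IEEE Trans. Automat. Control 49 (2004) 310–314.
8. R. Brockett, Asymptotic stability and feedback stabilization, in: Differential Geometric Control Theory, Birkhäuser, 1983, 181–191.
9. J.-M. Coron, A necessary condition for feedback stabilization, Systems Control Lett. 14 (1990) 227–232.
10. M. Kvalheim, Obstructions to asymptotic stabilization, SIAM J. Control Optim. 61 (2023) 536–542.
11. B. Christopherson, F. Jafari, A refinement in Čech cohomology of Coron's necessary condition, arXiv:2602.17845.
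12. J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, Math. Control Signals Systems 5 (1992) 295–312.
13. F. Clarke, Yu. Ledyaev, E. Sontag, A. Subbotin, Asymptotic controllability implies feedback stabilization, IEEE Trans. Automat. Control 42 (1997) 1394–1407.
14. A. Agrachev, M. Caponigro, Controllability on the group of diffeomorphisms, Ann. Inst. H. Poincaré Anal. Non Linéaire 26 (2009) 2503–2509.
15. F. W. Wilson, On the minimal sets of non-singular vector fields, Ann. of Math. 84 (1966) 529–536.
16. D. Asimov, Homotopy of non-singular vector fields to structurally stable ones, Ann. of Math. 102 (1975) 55–65.
17. V. Jurdjevic, I. Kupka, Polynomial control systems, Math. Ann. 272 (1985) 361–368.
18. A. Agrachev, A. Sarychev, Navier–Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005) 108–152.
19. J. Lasserre, T. Netzer, SOS approximations of nonnegative polynomials via simple high degree perturbations, Math. Z. 256 (2007) 99–112.
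20. C. Berg, J. P. R. Christensen, P. Ressel, Positive definite functions on abelian semigroups, Math. Ann. 223 (1976) 253–274.
21. M. Hirsch, Differential Topology, Springer, 1976.
22. G. W. Whitehead, On the homotopy groups of spheres and rotation groups, Ann. of Math. 43 (1942) 634–640.
23. W. E, J. Mattingly, Ergodicity for the Navier–Stokes equation with degenerate random forcing: finite-dimensional approximation, Comm. Pure Appl. Math. 54 (2001) 1386–1402.
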